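# Sparse regression under a uniform design impact factor: a cubic ℓ₁ rate in polynomial time, optimal under randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Chernozhukov and Wang bound the error of √Lasso through a design impact factor and a noise impact factor. We study what the first delivers without the second, assuming that it is bounded below on all supports of size $2s$, where $s$ is the sparsity. Let the errors be Gaussian with scale $\sigma$, and let the approximation error be at most $\sigma$. Exhaustive search then has $\ell_1$ error of order $\sigma s\sqrt{\log p/n}$, but √Lasso can be inconsistent at every penalty level. We give a polynomial-time estimator that uses $s$ but not $\sigma$, with $\ell_1$ error of order $\sigma s^3\sqrt{\log p/n}$ when $s^3\log p=o(n)$. Our main result is that, under the randomized exponential time hypothesis (ETH), no polynomial-time estimator lowers the exponent 3 in the nonparametric model. Under the same hypothesis, the exponent is at least $3/2$ even in the exactly sparse model.

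## 1. Introduction

We study the fixed design regression model

$$y_i=f_i+\sigma\varepsilon_i,\qquad f_i=x_i'\beta_0+r_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\beta_0\in\mathbb R^p$ has at most $s$ nonzero components and the $r_i$ are approximation errors. Guarantees for $\ell_1$-penalized estimators usually rest on a compatibility inequality on the support $T$ of $\beta_0$ [5, 18]:

$$(1+\nu)\|\delta_T\|_1-\|\delta_{T^c}\|_1\le \sqrt s\,\|\delta\|_{2,n}/\kappa\qquad\text{for all }\delta. \tag{1.2}$$

Here $\|\cdot\|_{2,n}$ is the prediction norm. We call $\nu$ the margin. When $\nu$ and $\kappa$ are positive constants, the $\ell_1$ error is of order $\sigma s\sqrt{\log p/n}$.

Belloni, Chernozhukov and Wang [2] introduced a design impact factor that corresponds to margin zero. It suffices for √Lasso to recover the regression function from noiseless data. With noise, their bound also involves a noise impact factor, which they control through a positive margin. We ask whether that second ingredient can be dropped, either for √Lasso or for another tractable estimator.

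Existing lower bounds do not settle this question. Those in [8, 19] concern Lasso alone, and those in [10] impose no design condition. Zhang, Wainwright and Jordan [23] show that sparse polynomial-time estimators must pay for a small restricted eigenvalue, and [12] relates such losses to lattice problems. Lin, Mirrokni and Woodruff [15] bound the output sparsity in terms of a restricted condition number. The results in [4, 17, 21] concern verifying design conditions. To our knowledge, none of these works gives a lower bound on estimation error that keeps the design impact factor bounded away from zero.

We impose (1.2) on every support of size $2s$. At margin zero, exhaustive search then attains the usual rate. Our first contribution is an example with $s=2$ in which √Lasso is inconsistent at every penalty level.

The second contribution is a forward selection procedure built from √Lasso. It needs $s$ but not $\sigma$. Suppose that the errors are Gaussian, the approximation error is at most $\sigma$, and $s^3\log p=o(n)$. Then its $\ell_1$ error at margin zero is of order $\sigma s^3\sqrt{\log p/n}$.

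The third and main contribution is a matching lower bound under randomized ETH. It holds in the nonparametric model of [2], with $\pm1$ regressors and Gaussian errors of known variance. For that model, the table gives the exponent of $s$ in the $\ell_1$ rate, apart from powers of $\log p$.

| Margin | Exhaustive search (upper bound) | Best in polynomial time, under randomized ETH | Attained by |
|---|---|---|---|
| $\nu=s^{-\alpha}$, $0<\alpha<1$ | $1$ | $1+2\alpha$ | √Lasso |
| $\nu=0$ | $1$ | $3$ | forward √Lasso |

Without approximation error, the polynomial-time exponent at margin zero is still at least $3/2$. For noiseless data, recovery is tractable at margin $-1/(8s)$ and, under randomized ETH, intractable at margin $-s^{-\alpha}$ for every $\alpha\in(0,1)$.

The computational lower bounds cover estimation of $\beta_0$ and prediction by $s$-sparse vectors. They do not cover prediction by dense vectors.

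*Notation.* We write $\mathbb E_n$ for the average over $i\le n$, and set $\|\delta\|_{2,n}^2=\mathbb E_n[(x'\delta)^2]$ and $\widehat Q(\beta)=\mathbb E_n[(y-x'\beta)^2]$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero components. The vector $\delta_S$ agrees with $\delta$ on $S$ and vanishes elsewhere. The vector of ones is $\mathbf 1$, and $[D]=\{1,\dots,D\}$.

## 2. Setting and estimators

**Condition M.** The data obey (1.1), with $\mathbb E_n[x_j^2]=1$ for every $j$. The support $T$ of $\beta_0$ satisfies $|T|\le s$, where $1\le s\le p/2$. We set $c_s^2=\mathbb E_n[r^2]$ and $\sigma_0=\widehat Q^{1/2}(\beta_0)$.

We call the model *parametric* if $r=0$. We call it an *oracle model* if, as in [2], $\beta_0$ minimizes

$$\mathbb E_n[(f-x'\beta)^2]+\sigma^2\|\beta\|_0/n. \tag{2.1}$$

Our upper bounds are deterministic on the event

$$\|\mathbb E_n[x(y-x'\beta_0)]\|_\infty\le\psi\sigma_0, \tag{2.2}$$

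where $\psi>0$. They therefore apply to any noise, heteroscedastic or not, for which this event can be established.

**Remark 1 (Gaussian errors).** In an oracle model, $\|\mathbb E_n[xr]\|_\infty\le\sigma/\sqrt n$, since otherwise changing one coefficient would decrease (2.1). Suppose the errors are i.i.d. $N(0,1)$ and $n,p\to\infty$. With probability tending to one, $\|\mathbb E_n[x\varepsilon]\|_\infty\le2\sqrt{\log(2p)/n}$ and $3\sigma/4\le\sigma_0\le c_s+2\sigma$. The lower bound on $\sigma_0$ uses Anderson's inequality. Thus (2.2) holds with $\psi=4\sqrt{\log(2p)/n}$ in both kinds of model.

### 2.1. The condition on the design

For $\nu>-1$, let $\kappa(\nu)$ be the largest $\kappa\ge0$ such that

$$\kappa\{(1+\nu)\|\delta_S\|_1-\|\delta_{S^c}\|_1\}\le\sqrt{2s}\,\|\delta\|_{2,n}\quad\text{for all }\delta\text{ and all }|S|\le2s. \tag{2.3}$$

This quantity is nonincreasing in $\nu$. We call $\kappa(0)$ the *uniform design impact factor*.

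With unit loadings, the factor $\bar\kappa$ of [2] is at least $\kappa(0)/\sqrt2$ for every target with $s$ nonzero components. Our negative results therefore apply to $\bar\kappa$ too. Our positive results use the uniform version, which excludes repeated regressors. For $\pm1$ regressors, all the loadings in Algorithm 1 of [2] equal one.

### 2.2. Forward √Lasso

For $J\subseteq[p]$ and $\lambda>0$, define

$$V(J)=\min_\beta\ \widehat Q^{1/2}(\beta)+\lambda\|\beta_{J^c}\|_1. \tag{2.4}$$

A minimizer for $J=\varnothing$ is a √Lasso estimator. Our $\lambda$ corresponds to $\lambda/n$ in [2].

**Algorithm 1 (Forward √Lasso).** Start from $J=\varnothing$. Repeat the following step $s$ times: add to $J$ an index $j\notin J$ that minimizes $V(J\cup\{j\})$. Return a minimizer of (2.4) for the final $J$.

The algorithm solves at most $sp$ conic programs. Releasing coefficients from the penalty in stages is an established idea [20, 22]. Here they are chosen by the value of the program, because the fitted coefficients can be uninformative at margin zero.

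## 3. Finite-sample analysis

### 3.1. Two benchmarks

The following bounds are standard, and we record them for comparison.

**Lemma 1 (Exhaustive search and √Lasso).** *Assume Condition M and (2.2).*

*(i) If $\kappa=\kappa(0)>0$, any minimizer of $\widehat Q$ over $s$-sparse vectors satisfies $\|\widehat\beta-\beta_0\|_1\le4s\psi\sigma_0/\kappa^2$.*

*(ii) Let $0<\nu\le1$, $\kappa=\kappa(\nu)$ and $\lambda=12\psi/\nu$. If $\lambda\sqrt{2s}\le\kappa/2$, then √Lasso satisfies $\|\widehat\beta-\beta_0\|_1\le576\,s\psi\sigma_0/(\nu\kappa)^2$.*

### 3.2. √Lasso at margin zero

The second bound diverges as $\nu\downarrow0$, and the estimator itself can fail in the limit.

**Theorem 1 (Inconsistency at every penalty level).** *Let $n\to\infty$ along powers of two, with $p=n/2+1$ and $s=2$. There are parametric models with $\pm1$ regressors, i.i.d. $N(0,1)$ errors and $\kappa(0)\ge1/3$ for which the following holds with probability tending to one. At every penalty level, every Lasso or √Lasso solution satisfies $\|\widehat\beta-\beta_0\|_{2,n}\ge\sigma/3$.*

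Hence the noise impact factor cannot be deleted from Theorem 1 of [2].

### 3.3. Bounds on forward √Lasso

**Theorem 2 (Performance of forward √Lasso).** *Assume Condition M and (2.2). Let $\kappa=\kappa(-1/(8s))$, which is at least $\kappa(0)$. If $\lambda\ge16s\psi$ and $\lambda\sqrt{2s}\le\kappa/2$, then Algorithm 1 satisfies*

$$\|\widehat\beta-\beta_0\|_{2,n}\le\frac{8\sqrt{2s}\,\lambda\sigma_0}{\kappa},\qquad \|\widehat\beta-\beta_0\|_1\le\frac{96s^2\lambda\sigma_0}{\kappa^2}.$$

Take $\lambda=16s\psi$ with $\psi$ as in Remark 1, and let $\kappa$ be bounded below. The two bounds are then of order $\sigma_0s^{3/2}\sqrt{\log p/n}$ and $\sigma_0s^3\sqrt{\log p/n}$. If $\sigma_0=0$, recovery is exact for every $0<\lambda\le\kappa/(2\sqrt{2s})$.

## 4. Lower bounds for polynomial-time estimators

A polynomial-time estimator is a randomized algorithm that receives the design, $s$ and $\sigma$, reads binary digits of the outcomes, and stops in time polynomial in $n$ and $p$.

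**Condition ETH.** For some $c>0$, no randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$ with error probability at most $1/3$.

**Theorem 3 (Lower bounds on estimation error).** *Assume Condition ETH. Fix a rational $\alpha\in(0,1)$ and write $\nu=s^{-\alpha}$. Consider models with $\pm1$ regressors, i.i.d. $N(0,1)$ errors, $\kappa(\nu)\ge1/7$ and*

$$\|\beta_0\|_0=s,\qquad n=s^{20}\le p,\qquad\log p\le\log^9s. \tag{4.1}$$

*In each case below, no polynomial-time estimator attains*

$$\|\widehat\beta-\beta_0\|_1\le10^{-3}B\sigma/\sqrt n$$

*with probability at least $1/2$ in all such models with $s$ sufficiently large:*

*(i) oracle models with $c_s\le\sigma$, and $B=s/\nu^2$;*

*(ii) oracle models with $c_s\le3\sigma\sqrt{s/n}$, and $B=s/\nu$;*

*(iii) parametric models, and $B=\sqrt s/\nu$.*

**Corollary 1 (The optimal exponent).** *Consider oracle models with i.i.d. $N(0,1)$ errors, $c_s\le\sigma$, $p\to\infty$, $s^3\log p=o(n)$ and $\kappa(\nu)\ge1/7$. Let either $\nu=s^{-\alpha}$ with $\alpha\in(0,1)$, or $\nu=0$ and $\alpha=1$. There is a polynomial-time estimator, not using $\sigma$, such that*

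$$\|\widehat\beta-\beta_0\|_1\le C\sigma s^{1+2\alpha}\sqrt{\log p/n}$$

*with probability tending to one, where $C$ is an absolute constant. Under Condition ETH, no polynomial-time estimator has such a guarantee with a smaller exponent of $s$, even at the cost of any fixed power of $\log p$.*

The same construction shows that the negative margin allowed in Theorem 2 is nearly the best possible.

**Theorem 4 (Lower bound for exact recovery).** *Assume Condition ETH and fix $\alpha\in(0,1)$. No polynomial-time estimator recovers $\beta_0$ with probability at least $1/2$ in all noiseless parametric models with $\pm1$ regressors and $\kappa(-s^{-\alpha})\ge1/7$.*

**Remark 2 (Scope of the bounds).** Letting $\alpha\uparrow1$ in parts (ii) and (iii) of Theorem 3 rules out exponents below $2$ and $3/2$, respectively, at margin zero. We do not know whether these two exponents are sharp.

For an $s$-sparse estimator, (2.3) gives $\|\widehat\beta-\beta_0\|_1\le7\sqrt{2s}\,\|\widehat\beta-\beta_0\|_{2,n}$. So at margin zero, even in parametric models, such an estimator cannot attain prediction error $\sigma s^{1-\epsilon}\sqrt{\log p/n}$ in polynomial time. Exhaustive search attains order $\sigma\sqrt{s\log p/n}$.

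**Remark 3 (Method of proof).** The regressors are indexed by fragments of an encoded assignment to a Boolean formula. The $s$ fragments of the satisfying assignment form the support. The central step, Lemma 5, shows that the other fragments overlap very little. This yields margin $-s^{-1+o(1)}$. A small fraction of extra observations then makes the margin positive without revealing the support.

Several ingredients have precedents:

- The encoding by rows and columns follows [16].
- Random subsets serve as fragments in [1, 9], and [9] obtains a nearly linear gap for constraint satisfaction in this way.
- The path counting in Lemma 4 comes from work on parallel greedy spanners [6, 13] and increasing trails [11].
- The passage from expansion to an $\ell_1$ inequality follows [3].
- Weak extra observations are used to adjust a design constant in [23].

## Appendix A: Proofs of Section 3

Write $t=\|\delta\|_{2,n}$. On the event (2.2), every $\delta$ and every $z\in[0,1]$ satisfy

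$$\widehat Q^{1/2}(\beta_0+\delta)-\sigma_0\ge zt-z^2\sigma_0-2\psi\|\delta\|_1. \tag{A.1}$$

This is immediate if $\sigma_0=0$. Otherwise put $a=\mathbb E_n[(y-x'\beta_0)x'\delta]/\sigma_0$, so that $|a|\le\min(t,\psi\|\delta\|_1)$. Then $\widehat Q^{1/2}(\beta_0+\delta)$ is the length of the vector $(\sigma_0-a,\sqrt{t^2-a^2})$, which lies within $2|a|$ of $(\sigma_0,t)$. The latter has length at least $\sqrt{1-z^2}\,\sigma_0+zt$, and (A.1) follows.

We set $\Lambda=\sqrt{2s}/\kappa$ and $\zeta=\lambda\Lambda$. We also use the elementary inequality

$$\|\delta_S\|_1-\|\delta_{S^c}\|_1\le\|\delta_T\|_1-\|\delta_{T^c}\|_1+2\|\delta_{S\setminus T}\|_1. \tag{A.2}$$

**Proof of Lemma 1.** Let $\delta=\widehat\beta-\beta_0$. In (i), optimality gives $t^2\le2\psi\sigma_0\|\delta\|_1$, and (2.3) gives $\|\delta\|_1\le\Lambda t$. These imply the claim.

In (ii), (2.3) implies $\|\delta_{T^c}\|_1-\|\delta_T\|_1\ge\nu\|\delta\|_1/3-\Lambda t$. Optimality and (A.1) with $z=2\zeta$ give

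$$0\ge\zeta t-4\zeta^2\sigma_0+(\lambda\nu/3-2\psi)\|\delta\|_1.$$

Hence $\psi\|\delta\|_1\le2\zeta^2\sigma_0$, as required. ∎

**Proof of Theorem 1.** Let $H_2,\dots,H_p$ be the columns of a Hadamard matrix of order $n/2$, and put $H_1=-H_2$. Regressor $j$ equals one on the first half of the sample and $H_j$ on the second half. Let $T=\{1,2\}$ and $\beta_0=\sigma\sqrt n\,\mathbf 1_T$. For every $\delta$,

$$2\|\delta\|_{2,n}^2=(\mathbf 1'\delta)^2+(\delta_1-\delta_2)^2+\|\delta_{T^c}\|^2.$$

Since $\|\delta_T\|_1=\max(|\delta_1+\delta_2|,|\delta_1-\delta_2|)$, we also have

$$\|\delta_T\|_1\le|\mathbf 1'\delta|+|\delta_1-\delta_2|+\|\delta_{T^c}\|_1. \tag{A.3}$$

For $|S|\le4$, the right side of (A.2) is therefore at most $|\mathbf 1'\delta|+|\delta_1-\delta_2|+4\|\delta_{T^c}\|\le6\|\delta\|_{2,n}$. Thus $\kappa(0)\ge1/3$.

Now let $\delta=\widehat\beta-\beta_0$. If $\min(\widehat\beta_1,\widehat\beta_2)\le0$, then (A.3) gives $\sigma\sqrt n\le\sqrt{2p}\,\|\delta\|_{2,n}$, which suffices.

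Otherwise, fix $j\ge3$. Increase $\widehat\beta_j$ slightly, and decrease each of $\widehat\beta_1,\widehat\beta_2$ by half as much. The penalty does not increase, so $\widehat Q$ cannot decrease. The fit moves in the direction $(0,H_j)$, and therefore $\widehat\beta_j\ge\sigma\sqrt{2/n}\,G_j$, where $G_j=\sqrt{2/n}\,(0,H_j')\varepsilon$. The $G_j$ are i.i.d. $N(0,1)$ and do not depend on the penalty level. Hence

$$\|\delta\|_{2,n}^2\ge\frac{\sigma^2}{n}\sum_{j\ge3}\max(G_j,0)^2=\sigma^2\{1/4+o_P(1)\}.\qquad∎$$

**Proof of Theorem 2.** *Step 1 (The value of one program).* Fix $J$ with $|J|\le s$, and let $\beta_0+\delta$ minimize (2.4). Define

$$R=R(J)=\|(\beta_0)_{J^c}\|_1,\qquad G=\sigma_0+\lambda R-V(J)\ge0,$$

$$H=\|(\beta_0+\delta)_{J^c}\|_1-R,\qquad H_+=H+\Lambda t+\|\delta\|_1/(8s).$$

Let $S=J\cup T$. Since $H\ge\|\delta_{S^c}\|_1-\|\delta_{T\setminus J}\|_1$, (2.3) gives $H_+\ge\|\delta_J\|_1$. Consequently,

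$$\|\delta\|_1\le\|\delta_J\|_1+H+2R\le2H_++2R. \tag{A.4}$$

We have $-G=\widehat Q^{1/2}(\beta_0+\delta)-\sigma_0+\lambda H$. Apply (A.1) with $z=2\zeta$ and use $2\psi\le\lambda/(8s)$ to obtain

$$G+\zeta t+\lambda H_+\le4\zeta^2\sigma_0+\lambda\|\delta\|_1/(4s).$$

Put $R_*=8s\lambda\Lambda^2\sigma_0$. By (A.4),

$$G+\zeta t+\lambda H_+/2\le\lambda(R_*+R)/(2s). \tag{A.5}$$

*Step 2 (Selection).* Suppose that $|J|<s$ and $R=R(J)>R_*$. Adding an index $j\notin T$ leaves $R$ unchanged, so (A.5) gives

$$V(J\cup\{j\})>\sigma_0+\lambda R(1-1/s).$$

Adding the index of the largest remaining $|\beta_{0j}|$ gives a value at most $\sigma_0+\lambda R(1-1/s)$. The algorithm thus selects an element of $T$ whenever $R(J)>R_*$. Since $R(J)$ never increases, the final set has $R(J)\le R_*$.

*Step 3 (Conclusion).* For the final set, (A.5) yields $t\le8\zeta\sigma_0$ and $H_+\le2R_*/s$. Then (A.4) gives $\|\delta\|_1\le6R_*$. ∎

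## Appendix B: Proofs of Section 4

### B.1. Encoding a formula

Call a CNF formula *simple* if it has exactly one satisfying assignment, each clause has at most three literals, and each variable occurs in at most three clauses.

Under Condition ETH, no randomized algorithm with running time $2^{o(N)}$ finds, with probability at least $1/4$, the satisfying assignment of every simple formula with $N$ clauses. This follows from two published results.

- Suppose that 3-SAT on $m$ variables, under the promise of at most one solution, has randomized algorithms with running time $O(2^{\epsilon m})$ for every $\epsilon>0$. Then so does 3-SAT [7].
- For every $\epsilon>0$, a 3-CNF formula can be written, in time $2^{\epsilon m}\mathrm{poly}(m)$, as a disjunction of at most $2^{\epsilon m}$ 3-CNF formulas on the same variables, each with $O_\epsilon(m)$ clauses [14].

To bound the occurrences, replace each variable by copies linked in a cycle of implications. This preserves the number of solutions and keeps the size linear.

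Fix a simple formula with $N$ clauses. All limits below are as $N\to\infty$, and $N$ is assumed large. Let $d=\lceil\sqrt N\rceil$. Let $\mathbb F$ be a field of prime order $q\in[8d,16d]$, and fix $I\subset\mathbb F$ with $|I|=d$.

We lay out the formula on the grid $I^2$, with ten slots in each cell. Distribute the clauses among the rows, at most $d$ to a row. Assign the variables to columns one at a time. A variable takes one slot of its column in each row where it occurs. A row uses at most $3d$ slots, so at most $3d/10$ of its cells are full. Each variable occurs in at most three rows, so a column is always available.

Consider arrays $W:I^2\to\mathbb F^{10}$. The *row equations* say that used slots are Boolean, unused slots are zero, and the clauses of the row hold. The *column equations* say that slots of the same variable are equal. Together these equations have exactly one solution.

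Each row or column has at most $11d$ equations, of degree at most three. Write them as $\Phi_u(W(u,\cdot))=0$ and $\Psi_v(W(\cdot,v))=0$ for $u,v\in I$, where the maps take values in $(\mathbb F^{11})^I$. Extend $\Phi_u$ and $\Psi_v$ to all $u,v\in\mathbb F$ by interpolating their coefficients with degree less than $d$. Let $P(u)=\prod_{i\in I}(u-i)$.

Consider triples $(w,g_1,g_2)$ of polynomial maps from $\mathbb F$ to $\mathbb F^{10}$, $\mathbb F^{11}$ and $\mathbb F^{11}$.

- A triple is an *admissible row at $u$* if its degrees are less than $d,d,3d$ and $\Phi_u(w|_I)=P(u)g_1|_I$.
- A triple is an *admissible column at $v$* if its degrees are less than $d,3d,d$ and $\Psi_v(w|_I)=P(v)g_2|_I$.

Two distinct admissible rows agree at fewer than $3d\le3q/8$ points, and likewise for columns.

**Lemma 2 (Consistent rows and columns).** *There is a map $F_0:\mathbb F^2\to\mathbb F^{32}$ with admissible rows and columns whose first ten components extend the solution $W$. Let $\mathcal U,\mathcal V\subseteq\mathbb F$ each have at least $q/2$ points. Suppose that admissible rows $(\rho_u)_{u\in\mathcal U}$ and admissible columns $(\chi_v)_{v\in\mathcal V}$ satisfy $\rho_u(v)=\chi_v(u)$ on $\mathcal U\times\mathcal V$. Then they are the corresponding rows and columns of $F_0$.*

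**Proof.** Extend the solution $W$ with degree less than $d$ in each variable. The polynomial $u\mapsto\Phi_u(W(u,\cdot)|_I)$ has degree less than $4d$ and vanishes on $I$. Divide it by $P(u)$, and interpolate the quotient over $v\in I$, to obtain $G_1(u,v)$. Define $G_2$ symmetrically, and set $F_0=(W,G_1,G_2)$.

For the second claim, interpolate each component from as many of the given rows as its degree bound in $u$ requires. The resulting polynomial agrees with every given column, and hence with every given row. Write it as $(\widetilde W,\widetilde G_1,\widetilde G_2)$. The polynomial

$$\Phi_u(\widetilde W(u,\cdot)|_I)-P(u)\widetilde G_1(u,\cdot)|_I$$

has degree less than $4d\le q/2$ and vanishes on $\mathcal U$, so it is zero. Thus $\widetilde W$ satisfies the row equations, and similarly the column equations. Hence $\widetilde W=W$. The two polynomial identities then force $\widetilde G_1=G_1$ and $\widetilde G_2=G_2$. ∎

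### B.2. A family of random sets

Set

$$k=\lceil\log^2q\rceil,\quad\ell=\lceil\sqrt{\log q}\rceil,\quad h=\lceil q^{1/4}\rceil,\quad s=4^{h+1},\quad D=s/2,\quad L=s^4.$$

Let $A_0=h^2\ell L^{1/\ell}$ and $A=5qA_0$. Note that $A=s^{o(1)}$. Draw sets $E_1,\dots,E_D\subseteq\mathbb F$ by including each point in each set independently with probability $1/k$.

**Lemma 3 (Covering properties).** *With probability tending to one:*

*(a) $1\le|E_a|\le2q/k$ for every $a$;*

*(b) any $2k$ of the sets cover at least $3q/4$ points;*

*(c) for any disjoint nonempty $B_1,\dots,B_h\subseteq[D]$ of size at most $2\ell$, the set $\bigcup_i\bigcap_{b\in B_i}E_b$ misses at most $q/(8k)$ points.*

**Proof.** Part (a) follows from Chernoff's bound. In (b), points are missed independently with probability at most $e^{-2}<1/4$. A given choice of sets therefore fails with probability $e^{-\Omega(q)}$, and there are at most $D^{2k}=e^{o(q)}$ choices.

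In (c), a point is missed with probability at most $\exp(-hk^{-2\ell})\le1/(16k)$, because $k^{2\ell}=q^{o(1)}$. By Hoeffding's inequality, a given choice fails with probability at most $\exp\{-q/(128k^2)\}$. There are at most $D^{2\ell h}=\exp(q^{1/2+o(1)})$ choices. ∎

Fix sets with these properties. A *word* is a function on $\mathbb F$, with values in an arbitrary set. Two words are *far* if they differ at more than $q/(8k)$ points.

**Lemma 4 (Removing accidental agreements).** *Let each of $M\le L$ objects carry a word. For each $b\in[D]$, suppose we are given disjoint classes of objects such that the words in each class agree on $E_b$. Then one can delete at most $2A_0M$ memberships in total so that no class contains two far words.*

**Proof.** In each class, choose a maximal matching of far pairs. Color its edges by the index $b$ of the class. This gives a properly edge-colored multigraph with, say, $K$ edges. Deleting the matched memberships has the desired effect, so it suffices to prove $K\le A_0M$.

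*Step 1 (A subgraph without short detours).* Assign the colors independently and uniformly to $h$ groups. Call an edge of color $b$ *free for group $i$* if its endpoints are not joined by a path of at most $2\ell$ edges whose colors are smaller than $b$ and lie in group $i$.

Every edge is free for some group. Otherwise we obtain $h$ paths with disjoint color sets $B_i$. The endpoint words then agree on $\bigcup_i\bigcap_{b\in B_i}E_b$. Since these words are far, this contradicts Lemma 3(c).

The groups for which an edge is free depend only on the assignment of smaller colors. Hence each edge is free for its own group with probability at least $1/h$. For some assignment, then, some group contains $K'\ge K/h^2$ edges that are free for it. Keep only those edges.

*Step 2 (Counting trails).* An *increasing trail* is a directed walk with strictly increasing colors. For any ordered pair of vertices, at most one increasing trail of length $\ell$ leads from the first to the second. Indeed, given two such trails, remove their common final edges. The last remaining edges are distinct and adjacent, so their colors differ. The endpoints of the one with the larger color are joined by a walk of at most $2\ell-1$ edges of smaller colors. This contradicts freeness. So there are at most $M^2$ increasing trails of length $\ell$.

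On the other hand, any subgraph with at least $\ell M/2$ edges contains such a trail. To see this, put a token on each vertex and swap the tokens across the edges in order of color. Each token follows an increasing trail, and their average length is at least $\ell$. By deleting one edge from each trail, we see that a subgraph with $m$ edges has at least $m-\ell M/2$ increasing trails of length $\ell$.

If $K'\ge\ell M$, retain each edge independently with probability $\pi=\ell M/K'$. Taking expectations gives $\pi^\ell M^2\ge\ell M/2\ge M$. Thus in all cases $K'\le\ell M^{1+1/\ell}$, and so $K\le A_0M$. ∎

### B.3. An expanding matrix

A *row label in block $a$* specifies an admissible row at each $u\in E_a$, and so defines a function on $E_a\times\mathbb F$. A *column label in block $b$* specifies an admissible column at each $v\in E_b$. The labels of all $2D$ blocks will index the $p$ regressors. Each block has one *true* label, obtained from $F_0$. Let $T$ be the set of these $s$ labels.

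A *key* is a triple $(a,b,\phi)$ with $\phi:E_a\times E_b\to\mathbb F^{32}$. A row label in block $a$ *holds* one key for each $b$, given by its restriction to $E_a\times E_b$. Column labels hold keys in the same way. Thus each label holds $D$ keys.

**Lemma 5 (Few shared keys).** *Let $U\subseteq T^c$ and $|U|\le L$. There are at most $A|U|$ pairs $(j,e)$ such that $j\in U$ holds the key $e$ and another label in $U\cup T$ also holds $e$.*

**Proof.** Write $M=|U|$. A label that shares $2k$ keys with $T$ is true, by Lemma 3(b) and the degree bounds. So keys held by $T$ account for at most $2kM$ pairs.

*Step 1 (Sharing within a block).* Give each row label $j\in U$ of block $a$ the word $v\mapsto(j(u,v))_{u\in E_a}$. Distinct labels of the block have far words. For each $b$, form classes according to the key $(a,b,\cdot)$. Lemma 4 reduces every class to at most one member, so a class of size at least two loses at least half of its members. Column blocks are treated alike.

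Classes of size at least two therefore have total size at most $4A_0M$. Allowing for a single holder on the opposite side, their keys account for at most $6A_0M$ pairs.

Every other key shared within $U$ has one row holder and one column holder. Regard these keys as the edges of a bipartite graph on $U$. Each label has at most one neighbor in each block. It remains to count the edges.

*Step 2 (Making the neighbors of a column label agree).* Fix $u\in\mathbb F$. Apply Lemma 4 to the row labels in $U$ that specify a row at $u$, with that row as their word. The classes of index $b$ are the neighborhoods of the column labels in block $b$, restricted to these row labels. They are disjoint, and their words agree on $E_b$. Deleting a membership means deleting an edge.

Doing this for every $u$ deletes at most $2qA_0M$ edges. Distinct admissible rows are far. Hence the remaining neighbors of a column label $j$ that specify a row at $u$ all specify the same one. Call it $\rho_j(u)$, and set $\rho_j(u)=*$ if there is none.

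Next delete the edges at column labels with fewer than $2k$ remaining neighbors. This costs at most $2kM$ edges. By Lemma 3(b), every other column label has $\rho_j(u)\ne*$ for at least $3q/4$ values of $u$.

*Step 3 (Making the neighbors of a row label agree).* Apply Lemma 4 to the column labels, with the words $\rho_j$ now held fixed. The classes of index $a$ are the remaining neighborhoods of the row labels in block $a$. Their words agree on $E_a$ by construction. At most $2A_0M$ further edges are deleted.

Suppose a row label still has neighbors $j_1,\dots,j_{2k}$. Each word $\rho_{j_i}$ differs from $\rho_{j_1}$ at no more than $q/(8k)$ points. So on a set $\mathcal U$ of at least $3q/4-q/4$ points, all these words give the same admissible row. That row agrees with every column of every $j_i$, because it comes from a neighbor of $j_i$.

The $j_i$ lie in distinct blocks, so their columns are indexed by at least $3q/4$ points. Choose one column at each such point, using that of $j_1$ whenever possible. Lemma 2 shows that $j_1$ is true, a contradiction.

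Thus at most $2kM$ edges remain. The total number of pairs is at most

$$\{2k+6A_0+2(2qA_0+2A_0+4k)\}M\le AM.\qquad∎$$

Define a matrix $Z$ with rows indexed by the keys that are held and columns indexed by the labels. If label $j$ holds key $e$, set $Z_{ej}=D^{-1/2}$ for a row label and $Z_{ej}=-D^{-1/2}$ for a column label. All other entries are zero. Then $Z\mathbf 1_T=0$.

**Lemma 6 (Norm inequalities).** *For every $\delta$ and every $S\subseteq T^c$ with $|S|=m\le L/2$,*

$$\|\delta_S\|_1\le\sqrt m\,\|Z\delta\|+4(A/D)\|\delta_{T^c}\|_1, \tag{B.1}$$

$$\|\delta_T\|_1-\|\delta_{T^c}\|_1\le|\mathbf 1'\delta|+3\sqrt D\,\|Z\delta\|+3(A/D)\|\delta\|_1. \tag{B.2}$$

**Proof.** Order $T^c$ by decreasing $|\delta_j|$ and cut it into consecutive groups $S_0,S_1,\dots$ of size $m\ge1$, the last possibly smaller. For (B.1), it suffices to treat $S=S_0$. Let $\mathcal K$ be the set of keys held by $S_0$ but not by $T$.

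Let $n_j$ count the keys of $j$ that are held by $T$ or by an earlier label. By Lemma 5, the first $i\le m$ labels satisfy $\sum n_j\le Ai$. Summation by parts gives $\sum_{j\in S_0}n_j|\delta_j|\le A\|\delta_{S_0}\|_1$.

For $i\ge1$, Lemma 5 applied to $S_0\cup S_i$ shows that labels in $S_i$ hold keys in $\mathcal K$ at most $2Am$ times in total. Also, $|\delta_j|\le\|\delta_{S_{i-1}}\|_1/m$ on $S_i$. Separating the first holder of each key from the others, we obtain

$$\sqrt D\sum_{e\in\mathcal K}|(Z\delta)_e|\ge(D-2A)\|\delta_{S_0}\|_1-2A\|\delta_{T^c}\|_1.$$

Since $|\mathcal K|\le Dm$, the left side is at most $D\sqrt m\,\|Z\delta\|$. This proves (B.1).

For (B.2), write $\mu_a$ and $\mu_b'$ for the components of $\delta$ at the true row and column labels, and $\bar\mu,\bar\mu'$ for their means. Each label outside $T$ holds at most $A$ of the $D^2$ keys of $T$. Hence

$$\Delta:=D^{-1}\sum_{a,b}|\mu_a-\mu_b'|\le\sqrt D\,\|Z\delta\|+(A/D)\|\delta\|_1.$$

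Each of $\sum_a|\mu_a-\bar\mu'|$, $\sum_b|\mu'_b-\bar\mu|$ and $D|\bar\mu-\bar\mu'|$ is at most $\Delta$. Therefore

$$\|\delta_T\|_1\le D(|\bar\mu|+|\bar\mu'|)+2\Delta\le|\mathbf 1'\delta_T|+3\Delta,$$

and (B.2) follows. ∎

### B.4. The design and the target

By Lemma 3(a), $\log p=O(h+q^2\log q/k)=O(N/\log N)$, and all labels can be listed in time $2^{o(N)}$. Also $p\ge q^d$, because the third component of an admissible row is constrained only in degree. With $n=s^{20}$, the size requirements in (4.1) hold.

Let $\gamma=0$, or let $\gamma$ be the power of two in $[2s^{-\alpha},4s^{-\alpha})$. Put $\omega=(1-\gamma^2)/2$, which is at least $4/9$. Draw $x_1,\dots,x_n$ independently from the following mixture.

1. With probability $\omega$, take $x=\mathbf 1$.
2. With probability $\omega$, draw a uniform residue $c$ modulo $D$ and an independent random sign $\xi_e$ for each key. Label $j$ holds exactly one key $e=(a,b,\cdot)$ with $b-a\equiv c$. Set $x_j=\xi_e\sqrt D\,Z_{ej}$.
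3. With probability $\gamma^2$, let $x$ consist of independent random signs.

All regressors equal $\pm1$. Let $\iota_i$ indicate that $x_i$ is of the first type. For any scalar $w$,

$$\mathrm E[(w\iota-x'\beta)^2]=\omega(w-\mathbf 1'\beta)^2+\omega\|Z\beta\|^2+\gamma^2\|\beta\|^2. \tag{B.3}$$

Apply Hoeffding's inequality to each entry of the Gram matrix of $(\iota,x)$. With probability tending to one, for all $w$ and $\beta$,

$$|(\mathbb E_n-\mathrm E)[(w\iota-x'\beta)^2]|\le s^{-9}(|w|+\|\beta\|_1)^2. \tag{B.4}$$

Fix a design satisfying (B.4).

**Lemma 7 (Margin of the design).** *If $\gamma>0$, then $\kappa(s^{-\alpha})\ge1/7$. If $\gamma=0$, then $\kappa(-s^{-\alpha})\ge1/7$.*

**Proof.** Write $\|\delta\|_\Sigma^2=\mathrm E[(x'\delta)^2]$, and let $|S|\le2s$. By (A.2), Lemma 6 and (B.3),

$$\begin{aligned}\|\delta_S\|_1-\|\delta_{S^c}\|_1&\le|\mathbf 1'\delta|+3.5\sqrt{2s}\,\|Z\delta\|+22(A/s)\|\delta\|_1\\&\le6\sqrt{2s}\,\|\delta\|_\Sigma+22(A/s)\|\delta\|_1.\end{aligned}$$

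Moreover, $\gamma\|\delta_S\|_1\le\sqrt{2s}\,\|\delta\|_\Sigma$ by (B.3), and $\|\delta\|_\Sigma\le\|\delta\|_{2,n}+s^{-9/2}\|\delta\|_1$ by (B.4). With $\eta=23A/s$, these inequalities give

$$(1+\gamma-\eta)\|\delta_S\|_1-(1+\eta)\|\delta_{S^c}\|_1\le7\sqrt{2s}\,\|\delta\|_{2,n}.$$

Dividing by $1+\eta$ shows that $\kappa(\gamma-3\eta)\ge1/7$. Finally, $3\eta=s^{-1+o(1)}\le s^{-\alpha}$. ∎

The next lemma gives a regression function that can be computed without knowing $T$, although its oracle has support $T$.

**Lemma 8 (The oracle).** *Let $\gamma>0$, $\sigma=1$, $\tau=n^{-1/2}$ and $2\tau/\gamma\le\theta\le\tau/(5\gamma^2)$. Set $f_i=w\iota_i$, where $w=s\theta+\gamma^2\theta/\omega$. Every minimizer $\beta_0$ of (2.1) has support $T$, and*

$$\|\beta_0-\theta\mathbf 1_T\|=o(\theta),\qquad c_s^2\le(s+1)\gamma^2\theta^2+\tau^2.$$

**Proof.** Write $\beta^*=\theta\mathbf 1_T$. We have $\gamma\ge1/s$, $\theta\le\tau s^2$ and $w\le2s\theta$. By (B.3) and (B.4),

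$$\mathbb E_n[(f-x'\beta^*)^2]\le(s+1)\gamma^2\theta^2+\tau^2. \tag{B.5}$$

The criterion (2.1) at $\beta^*$ is thus at most $s^3\tau^2$, so $\|\beta_0\|_0\le s^3$.

Let $\delta=\beta_0-\beta^*$. Suppose that $\beta_0$ has $m$ nonzero components outside $T$ and $m'$ zero components in $T$. By (B.3), the population version of (2.1) at $\beta_0$, minus its value at $\beta^*$, is

$$\|\delta\|_\Sigma^2-2\gamma^2\theta\,\mathbf 1'\delta_{T^c}+\tau^2(m-m').$$

Inequality (B.1) gives $\|\delta_{T^c}\|_1\le2\sqrt m\,\|Z\delta\|$, and hence

$$2\gamma^2\theta\|\delta_{T^c}\|_1\le\omega\|Z\delta\|^2+\tau^2m/2.$$

Also, $\gamma^2\|\delta\|^2/2\ge\gamma^2\theta^2m'/2\ge2\tau^2m'$. The population difference is therefore at least

$$\gamma^2\|\delta\|^2/2+\tau^2(m/2+m').$$

By (B.4) and $\|\delta\|_0\le2s^3$, the sample difference deviates from the population difference by at most

$$s^{-9}(27s^2\theta^2+4s^3\|\delta\|^2)\le o(\tau^2)+\gamma^2\|\delta\|^2/4.$$

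The sample difference is nonpositive. It follows that $m=m'=0$ and $\|\delta\|=o(\tau/\gamma)=o(\theta)$. Since $\beta_0$ and $\beta^*$ have the same support, (B.5) bounds $c_s^2$. ∎

### B.5. The reductions

Suppose we obtain a vector with

$$\|\widehat\beta-\theta\mathbf 1_T\|_1\le s\theta/8. \tag{B.6}$$

Then $\{j:\widehat\beta_j>\theta/2\}$ differs from $T$ in at most $D/2$ labels. It therefore has at most $2s$ elements and contains at least $2k$ true row labels. By Lemma 3(b), any $2k$ true row labels determine $W$ by interpolation. We can try all $2k$-subsets and check each resulting assignment in time $(2s)^{2k}\mathrm{poly}(N)=2^{o(N)}$.

The construction and any polynomial-time estimator also run in time $2^{o(N)}$; we abort if Lemma 3(a) fails. To contradict Condition ETH, it thus suffices to obtain (B.6) with probability at least $1/4$. The required digits of Gaussian variables can be simulated with negligible total variation error.

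**Proof of Theorem 3.** Take $\gamma>0$ and $\sigma=1$. Lemma 7 verifies the design condition, and $\gamma<4\nu$. Suppose that an estimator with the stated guarantee exists.

For (i), take $\theta=\tau/(5\gamma^2)$. For (ii), take $\theta=2\tau/\gamma$. Generate $y_i=w\iota_i+\varepsilon_i$, which requires no knowledge of $T$. By Lemma 8, this is an oracle model with support $T$ and the required bound on $c_s$. In both cases, $10^{-3}B\tau\le s\theta/10$. Since $\|\beta_0-\theta\mathbf 1_T\|_1=o(s\theta)$, the estimator satisfies (B.6) with probability at least $1/2-o(1)$.

For (iii), take $\theta=\tau/(20\gamma\sqrt s)$ and $\beta_0=\theta\mathbf 1_T$. Again $10^{-3}B\tau\le s\theta/10$. Generate $y_i=s\theta\iota_i+\varepsilon_i$. By (B.3) and (B.4),

$$n\,\mathbb E_n[(s\theta\iota-x'\beta_0)^2]\le2n\gamma^2\theta^2s=1/200.$$

By Pinsker's inequality, these outcomes are within total variation $0.04$ of those of the parametric model with coefficient $\beta_0$. Hence (B.6) holds with probability at least $0.46-o(1)$. ∎

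**Proof of Theorem 4.** Take $\gamma=0$, $\theta=1$ and $\beta_0=\mathbf 1_T$. Since $Z\mathbf 1_T=0$, the noiseless outcomes are $y_i=s\iota_i$, which can be computed without knowing $T$. Lemma 7 verifies the design condition, and exact recovery implies (B.6). ∎

**Proof of Corollary 1.** The upper bound follows from Remark 1, combined with Lemma 1(ii) when $\nu>0$ and with Theorem 2 when $\nu=0$.

For the lower bound, fix an exponent $a<1+2\alpha$. Choose a rational $\alpha'\in(0,\alpha)$ with $a<1+2\alpha'$. The models in Theorem 3(i) for $\alpha'$ satisfy the assumptions of the corollary, because $\kappa(\cdot)$ is nonincreasing. By (4.1), $s^a(\log p)^K=o(s^{1+2\alpha'})$ for every fixed $K$. A guarantee with exponent $a$ would thus contradict Theorem 3(i). ∎
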